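\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\var}{\operatorname{var}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cR}{{\mathcal R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The least favorable noise without infinite divisibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A signal $X$ of variance $\sigma^2$ is seen only through $X+Y$, where an opponent chooses the independent noise $Y$ subject to $\var Y\le t\sigma^2$. If $t$ is an integer, or if $X$ is infinitely divisible, the opponent can force the prediction error up to that of the best linear predictor. We prove that for every $X$ and every $t$ the opponent comes within $C\sigma^2 2^{-t/10}$ of this value, where $C$ is an absolute constant. We then prove that the squared maximal correlation of $X$ and $X+Y$ can be brought within $Ce^{-ct}$ of its lower bound $1/(t+1)$, again uniformly in $X$. This extends the Dembo--Kagan--Shepp theorem to a non-integer number of summands. The exponential order cannot be improved for any bounded signal.
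\end{abstract}
{\bf Keywords}: Least favorable noise, maximal correlation, fractional convolution power, linear prediction.\\\\
{\bf MSC 2020 Subject Codes}: Primary: 60E15, 60E07. Secondary: 60E10, 62C20.

\section{Introduction.}
Let $X$ be a real random variable with law $F$, characteristic function $\varphi$ and variance $\sigma^2\in(0,\infty)$. By a {\em noise} we mean a square-integrable $Y$ independent of $X$, and we write $S=X+Y$. Ernst, Kagan and Rogers \cite{EKR} asked for the noise of given variance which does most harm to the prediction of $X$ from $S$. With variance measured in units of $\sigma^2$, their problem is to find
\begin{equation}
\cE_*(t)=\sup\{\cE(Y):\ \var Y\le t\sigma^2\},\qquad \cE(Y)=E\bigl(X-E[X|S]\bigr)^2. \label{prob}
\end{equation}
Linear prediction is always available, so
\[
\Delta(t)\equiv\frac{t\sigma^2}{t+1}-\cE_*(t)\ \ge\ 0 .
\]
It is shown in \cite{EKR} that $\Delta(t)=0$ if $t$ is an integer or $X$ is infinitely divisible. In both cases the worst noise has characteristic function $\varphi^t$. In general no such law exists, and the numerical solutions in \cite{EKR} are very irregular. This suggests four questions.
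\begin{description}
\item[Question 1:] How large can $\Delta(t)$ be if nothing is assumed about $X$?
\item[Question 2:] Does the worst noise resemble a $t$-th convolution power of $F$?
\item[Question 3:] Can one noise hide every function of $X$ as well as it hides $X$?
\item[Question 4:] Are the answers sharp?
\end{description}
After preparations in Sections \ref{S2} and \ref{S3}, we answer Question 1 in Section \ref{S4}: there is an absolute constant $C$ such that
\[
\Delta(t)\le C\sigma^2\,2^{-t/10}\qquad\hbox{for all $X$ and all $t>0$.}
\]
So the value for infinitely divisible signals is the value for all signals, up to an exponentially small error. No smoothness and no moment beyond the second is needed. A positive answer to Question 2 follows.

Question 3 concerns the maximal correlation $\cR(X,S)$, the supremum of the correlation between square-integrable functions of $X$ and of $S$. Linear functions show that $\cR(X,S)^2\ge 1/(t+1)$ whenever $\var Y\le t\sigma^2$. In Section \ref{S5} we construct such a noise with
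\[
\cR(X,S)^2\le\frac1{t+1}+Ce^{-ct},
\]
the constants again being absolute. Section \ref{S6} treats Question 4. For bounded $X$ the decay of $\Delta$ is never faster than exponential. A fair coin shows that the best exponent in place of $1/10$ is at most $1$; we do not determine it. For vector signals no exponential bound holds uniformly in the dimension. Our bounds say nothing new when $t$ is small.

A few words on earlier work. Huang \cite{Huang} proved that the supremum in \eqref{prob} is attained, by a noise of variance exactly $t\sigma^2$. Akyol, Viswanatha and Rose \cite{AVR} study the `matching' condition for linearity of $E[X|S]$, namely that $\varphi^t$ be a characteristic function. Akyol, Rose and Ba\c{s}ar \cite[Section VII]{ARB} pose the non-matching case of \eqref{prob} as an open problem in the theory of jamming. Interpolating between the integer cases of \cite{EKR} by concavity gives $\Delta(t)=O(\sigma^2t^{-3})$, and we know of no better general bound in the literature. Dembo, Kagan and Shepp \cite{DKS} proved that $\cR(X,S)^2=1/(t+1)$ when $Y$ is a sum of $t$ independent copies of $X$; see \cite{BDK,Yu,CC} for stable laws, overlapping sums and L\'evy processes. From \cite{DKS} we borrow the use of the Hoeffding--Efron--Stein decomposition \cite{ES}.

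Throughout, $\|\cdot\|$ is the $L^2$ norm. The positive constants $c,C$ may change from line to line, and are absolute unless we say otherwise.

\section{Removing the variance constraint.}\label{S2}
For $u>0$ put
\[
d(u,Y)=\Bigl\|E[X|S]-\frac S{u+1}\Bigr\|=\frac{\|E[uX-Y|S]\|}{u+1},\qquad \delta(u)=\inf_Y d(u,Y),
\]
where the infimum is over all noises, of any variance. Shifting $X$ does not change $\delta(u)$, because we can shift $Y$ by $u$ times as much. If $EX=0$, the best shift of $Y$ has $EY=0$, and then by orthogonality
\begin{equation}
\cE(Y)+d(u,Y)^2=E\Bigl(X-\frac S{u+1}\Bigr)^2=\frac{u^2\sigma^2+\var Y}{(u+1)^2}. \label{pyth}
\end{equation}

\begin{lemma}\label{L1}
We have $\delta(t)^2\le\Delta(t)$ for all $t>0$. If $k\le t\le k+1$ for an integer $k\ge1$, then $\Delta(t)\le\sup_{k\le u\le k+1}\delta(u)^2$.
\end{lemma}

\noindent{\sc Proof.} Take $EX=0$ and $\sigma=1$. The first claim follows from \eqref{pyth} with $u=t$. For the second we may suppose $k<t<k+1$. The function $\cE_*$ is concave: we can mix two centered noises, and revealing which was used can only help the predictor. It lies below $t/(t+1)$ and touches it at $k$ and $k+1$. It therefore has a supergradient at $t$ of the form $(u+1)^{-2}$ with $k\le u\le k+1$. Every centered noise satisfies $\cE(Y)\le\cE_*(t)+(\var Y-t)/(u+1)^2$, so \eqref{pyth} gives
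\[
d(u,Y)^2\ge\frac{u^2+t}{(u+1)^2}-\cE_*(t)\ge\frac t{t+1}-\cE_*(t).
\]
\hfill$\square$

\section{Constructing the noise.}\label{S3}
Write $t=n+\theta$, with $n\ge1$ an integer and $\theta>0$. The construction is suggested by the beta integral
\[
\int_0^{a/b}v^{\theta-1}(a-vb)^n\,dv=\hbox{const}\cdot a^t\,b^{-\theta},
\]
which makes a fractional power out of integer powers. We let $F$ play the part of $a$, and an exponentially tilted piece of $F$ play the part of $b$. Integrating over the tilt then removes the unwanted factor $b^{-\theta}$. To keep all measures positive the integrals have to be cut off, and this is the only source of error.

The ingredients are as follows.
\begin{enumerate}
\item A bounded open interval $I$ and a Borel function $\kappa\ge0$ such that, for some $u_0\in(0,\frac12]$ and all $\eta\in I$,
\[
k_\eta(x)\equiv\kappa(x)e^{\eta x}\le1,\qquad M(\eta)\equiv\int k_\eta\,dF\ge u_0 .
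\]
\item Lipschitz cutoffs $\chi_1,\chi_2\ge0$, not identically zero. The function $\chi_1$ is nonincreasing on $[0,\infty)$ and vanishes at $u_0$. The function $\chi_2$ vanishes outside $I$.
\item A finite nonzero measure $\pi$ on $\R$ of compact support.
\end{enumerate}
For $v>0$ and $\eta\in I$ set
\[
\chi(v,\eta)=\chi_1(vM(\eta))\,\chi_2(\eta),\qquad \rho(x)=1-vk_\eta(x).
\]
Where $\chi>0$ we have $v<1$, and so $\rho>0$. Independently of $X$, let $(V,H,W,Z_1,\dots,Z_n)$ have law proportional to
\begin{equation}
\chi(v,\eta)^2\,v^{\theta}e^{\eta w}\prod_{i=1}^n\rho(z_i)\ \ \frac{dv}v\,d\eta\,\pi(dw)\prod_{i=1}^nF(dz_i), \label{law}
\end{equation}
and define the noise by
\[
Y=W+Z_1+\dots+Z_n .
\]
Put $U=VM(H)$. Given $(V,H)$, the variables $W,Z_1,\dots,Z_n$ are independent, and each $Z_i$ has law $\rho F/(1-U)\le2F$. In particular $Y$ is square-integrable. Also $U$ is independent of $(H,W)$, their laws being proportional to
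\begin{equation}
\chi_1(u)^2u^{\theta-1}(1-u)^n\,du\qquad\hbox{and}\qquad \chi_2(\eta)^2M(\eta)^{-\theta}e^{\eta w}\,d\eta\,\pi(dw). \label{marg}
\end{equation}

From now on functions of $(v,\eta)$ are evaluated at $(V,H)$, and $\rho_i=\rho(Z_i)$. We have $v\partial_v\rho=\rho-1$ and $\partial_\eta\rho(x)=x(\rho(x)-1)$. Applying $v\partial_v$ and $\partial_\eta$ to the logarithm of the density in \eqref{law} therefore gives the scores
\begin{equation}
A_0=t+B_0-\sum_i\frac1{\rho_i},\qquad A_1=Y+B_1-\sum_i\frac{Z_i}{\rho_i}, \label{scores}
\end{equation}
where the contributions of the cutoffs are
\begin{equation}
B_0=\frac{2U\chi_1'(U)}{\chi_1(U)}\le0,\qquad B_1=\frac{M'(H)}{M(H)}B_0+\frac{2\chi_2'(H)}{\chi_2(H)} . \label{B}
\end{equation}
By \eqref{marg} the variables $B_0,B_1$ are square-integrable, and $A_0,A_1$ are integrable.

\begin{proposition}\label{P1}
Both $A_0$ and $A_1$ have conditional mean zero given $(W,Z_1,\dots,Z_n)$. For bounded Borel $r$ and $f\in L^2(F)$,
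\begin{equation}
E\Bigl[r(S)\sum_i\frac{f(Z_i)}{\rho_i}\Bigr]=E\bigl[r(S)f(X)(t+B_0)\bigr]. \label{swap}
\end{equation}
In particular,
\begin{equation}
E[tX-Y\,|\,S]=E[B_1-XB_0\,|\,S]. \label{key}
\end{equation}
\end{proposition}

\noindent{\sc Proof.} For fixed $(w,z)$ the density in \eqref{law} is locally Lipschitz in $(v,\eta)$, and it tends to zero at both ends of the range of each variable. Its derivatives therefore integrate to zero, which is the first claim.

Division by $\rho_i$ cancels the factor $\rho(z_i)$ in \eqref{law} and leaves a measure symmetric in $X$ and $Z_i$. Exchanging these two does not change $S$. So the left side of \eqref{swap} equals $E[r(S)f(X)\sum_i1/\rho_i]$, and the first claim lets us replace $\sum_i1/\rho_i$ by $t+B_0$. For $f(x)=x$, the first claim also shows that the left side of \eqref{swap} is $E[r(S)(Y+B_1)]$. This gives \eqref{key}.
\hfill$\square$

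\medskip
To estimate $B_0$ we use Chernoff's bound for a Beta$(\theta,n+1)$ variable $U^\circ$. With $\tau=\theta/(t+1)<x<1$, it reads
\begin{equation}
P(U^\circ>x)\le\Bigl(\frac x\tau\Bigr)^{\theta}\Bigl(\frac{1-x}{1-\tau}\Bigr)^{n+1}. \label{beta}
\end{equation}
Indeed the event is $(1-x)G_\theta-xG_{n+1}>0$ for independent gamma variables, and we take the exponential moment of order $(x-\tau)/(x(1-x))$.

\section{The answer for a general signal.}\label{S4}
It remains to choose the ingredients in a way that suits every $F$. A two-sided exponential centered at the median does this.

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that, for every $X$ of variance $\sigma^2$ and every $t>0$,
\[
\frac{t\sigma^2}{t+1}-C\sigma^22^{-t/10}\ \le\ \cE_*(t)\ \le\ \frac{t\sigma^2}{t+1}.
\]
\end{theorem}

\noindent{\sc Proof.} Since $\Delta\le\sigma^2$, Lemma \ref{L1} reduces the task to proving $\delta(t)\le C\sigma2^{-t/20}$ for $t$ larger than an absolute constant. We may assume that $X$ has a density. For if $Y'$ is a noise for $X'=X+N$, with $N$ an independent Gaussian, then $N+Y'$ is a noise for $X$ with the same $S$. Hence $\delta_X(t)\le\delta_{X'}(t)+\|N\|$, and we can let $\|N\|\to0$. We also shift $X$ to have median zero, so that $E|X|\le\sigma$ and $\|X\|\le\sqrt2\,\sigma$.

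For $b>0$ and $|\eta|\le b$ let $k_\eta(x)=e^{\eta x-b|x|}$. Then $M$ is strictly convex, $|M'|\le\sigma$, and $M(\pm b)>\frac12$. The minimum of $M$ over $[-b,b]$ is continuous in $b$. It tends to $1$ as $b\to0$ and to $0$ as $b\to\infty$. Choose $b$ so that this minimum is $\frac14$, and let $I=\{M<\frac12\}$. Let $\pi$ be the unit mass at $0$, choose $n$ so that $t/10\le\theta<t/10+1$, and take
\[
\chi_1(u)=\min\{1,\,t(\tfrac14-u)_+\},\qquad \chi_2(\eta)=\min\{1,\,t(\tfrac12-M(\eta))\}\quad(\eta\in I).
\]

Since $0.1\log0.4+0.9\log1.2=0.0724\ldots>0.1\log2$, the bound \eqref{beta} gives $P(U^\circ>\frac14-\frac1t)\le2^{-t/10}$ for large $t$. By \eqref{marg},
\[
EB_0^2\le Ct^22^{-t/10}.
\]
By convexity, the length of $\{M\le y\}$ is a concave function of $y\in[\frac14,\frac12]$. So the set $\{\frac12-\frac1t<M<\frac12\}$, which carries $\chi_2'$, is no longer than the set $\{M<\frac14+\frac1t\}$, on which $\chi_2=1$. Using \eqref{marg} again,
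\[
E\Bigl(\frac{\chi_2'(H)}{\chi_2(H)}\Bigr)^2\le t^2\sigma^2\Bigl(\frac{1/4+1/t}{1/2-1/t}\Bigr)^{\theta}\le Ct^2\sigma^22^{-t/10}.
\]
Finally, $|M'/M|\le4\sigma$ and $X$ is independent of $B_0$. From \eqref{B} and \eqref{key},
\[
d(t,Y)\le\frac{\|B_1\|+\|X\|\,\|B_0\|}{t+1}\le C\sigma2^{-t/20}.
\]
\hfill$\square$

\medskip
We can now answer Question 2.

\begin{corollary}\label{C1}
Let $EX=0$, and let $\psi$ be the characteristic function of any centered noise attaining \eqref{prob}. Then, with the principal branch of the power,
\[
|\psi(\xi)-\varphi(\xi)^t|\le Ce^{-t/100}\qquad\hbox{for }|\xi|\le1/(5\sigma).
\]
\end{corollary}

\noindent{\sc Proof.} For any noise, $t\varphi'\psi-\varphi\psi'=iE[(tX-Y)e^{i\xi S}]$. Hence
\begin{equation}
|(\psi\varphi^{-t})'|\le(t+1)\,d(t,Y)\,|\varphi|^{-t-1} \label{ode}
\end{equation}
wherever $\varphi\ne0$. Here $d(t,Y)^2\le\Delta(t)$ by \eqref{pyth}, and $|\varphi-1|\le1/50$ on the stated interval. Integrate from $0$, apply Theorem \ref{T1}, and note that $\frac1{20}\log2-\log\frac{50}{49}>\frac1{100}$.
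\hfill$\square$

\section{Can one noise hide every function of $X$?}\label{S5}
The noise of Section \ref{S4} was designed only to hide $X$ itself. It has about $0.9t$ summands, so other functions of $X$ might be easier to predict. A more careful choice of ingredients hides all of them.

\begin{theorem}\label{T2}
There are absolute constants $c,C>0$ such that, for every $X$ of variance $\sigma^2$ and every $t>0$, there is a noise $Y$ with $\var Y\le t\sigma^2$ and
\[
\var E[f(X)|X+Y]\le\Bigl(\frac1{t+1}+Ce^{-ct}\Bigr)\var f(X)\qquad\hbox{for all }f\in L^2(F).
\]
Equivalently, $\cR(X,X+Y)^2\le1/(t+1)+Ce^{-ct}$.
\end{theorem}

Given a noise $Y$ and a bounded Borel $r$ with $Er(S)=0$, write
\[
f(x)=Er(x+Y),\qquad q(y)=Er(X+y),\qquad g(x,y)=r(x+y)-f(x)-q(y).
\]
We denote by $\|r\|,\|f\|,\|q\|,\|g\|$ the norms of $r(S),f(X),q(Y),g(X,Y)$. Then $\cR(X,S)=\sup_r\|f\|/\|r\|$. It turns out to be enough to prove an inequality with a large constant in front of the interaction $g$.

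\begin{proposition}\label{P2}
There are absolute constants $\gamma,c,K,t_0>0$ with the following property. If $t\ge t_0$ and $X$ has a density bounded by $2e^{\gamma t}/\sigma$, then there is a noise $Y$ with $\var Y\le\sigma^2(t+e^{-ct})$ such that, for every $r$ as above,
\begin{equation}
t\|f\|^2\le\|q\|^2+Kt\|g\|^2+e^{-ct}\|r\|^2. \label{weak}
\end{equation}
\end{proposition}

\noindent{\sc Proof of Theorem \ref{T2}.} Call the given variance ratio $T$. We may assume it is large. Put $m=\lceil KT/(K+1)\rceil$ and $t=T-m-e^{-c'T}$, where $c'>0$ is small. Then $m\ge Kt$ and $t\ge T/(K+2)$. Let $X'=X+N$, with $N$ independent and uniform on an interval of length $\sigma e^{-\gamma t}$. Let $Y$ be the noise which Proposition \ref{P2} provides for $X'$. With independent copies $X_i'$ of $X'$, set
\[
Y^*=N+Y+X_1'+\dots+X_m',\qquad S^*=X+Y^*.
\]
If $c'$ is small enough and $T$ is large, then $\var Y^*\le T\sigma^2$.

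Let $r^*(S^*)$ be bounded and centered. Apply \eqref{weak}, for the signal $X'$, to $r(s)=Er^*(s+X_1'+\dots+X_m')$, noting that $\|r\|\le\|r^*\|$. Write $X_0'=X'$. The variables $f(X_i')$, $q(Y)$ and $g(X_i',Y)$, $0\le i\le m$, are distinct orthogonal terms in the Hoeffding decomposition of $r^*(S^*)$. Hence
\[
\|r^*\|^2\ge(m+1)\|f\|^2+\|q\|^2+(m+1)\|g\|^2\ge(m+1+t)\|f\|^2-e^{-ct}\|r^*\|^2 .
\]
So $\cR(X',S^*)^2\le(1+e^{-ct})/(T+1-e^{-c'T})$. Since $X$ and $S^*$ are conditionally independent given $X'$, we have $\cR(X,S^*)\le\cR(X',S^*)$.
\hfill$\square$

\medskip
To prove Proposition \ref{P2} we need to know that $g$ can be small only if $f$ is nearly affine. The next lemma is a quantitative form of this familiar property of Pexider's equation.

\begin{lemma}\label{L2}
If $F$ has a density and $F[0,L]>0$, then for every $z\in\R$,
\[
\min_{\ell\ {\rm affine}}\int_0^L(f-\ell)^2dF\le\frac3L\int_z^{z+2L}\!\!\int g(x,y)^2\,F(dx)\,dy .
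\]
\end{lemma}

\noindent{\sc Proof.} Let $x_0,x_1,x_2\in[0,L]$ and $s\in[z,z+L]$. Summing over cyclic permutations of the indices,
\[
\sum_{\rm cyc}\int_{x_1}^{x_2}g(x_0,s+y)\,dy=-\sum_{\rm cyc}f(x_0)(x_2-x_1),
\]
because the integrals of $r$ cancel, as do those of $q$. Up to sign, the right side is the determinant $\mathcal D$ with rows $(1,x_i,f(x_i))$. Applying Cauchy--Schwarz and integrating over $s$,
\[
L\,\mathcal D^2\le3\sum_{\rm cyc}(x_2-x_1)^2\int_z^{z+2L}g(x_0,y)^2dy .
\]
Integrate this over $[0,L]^3$ against $F^{\otimes3}$. Let $G=\frac12\int_0^L\!\int_0^L(x_2-x_1)^2dF\,dF>0$ be the Gram determinant of $1,x$. The integral of $\mathcal D^2$ is six times the Gram determinant of $1,x,f$, which is $6G$ times the minimum in the statement. The integral of the right side is at most $18G$ times the double integral in the statement.
\hfill$\square$

\medskip
\noindent{\sc Proof of Proposition \ref{P2}.} The law $F$ may be spread over very many scales. We shall mix noises of the type in Section \ref{S3}, one for each of a chosen set of scales. We first fix a large absolute constant $\lambda_0$, then a small $\gamma$, and then take $t$ large. Until $\gamma$ is fixed at the end of the proof, $c$ and $C$ do not depend on it. Let $p=10^{-3}$, and choose $n$ so that $pt/20\le\theta<pt/20+1$.

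\medskip\noindent{\em Step 1: choosing the scales.}
By an affine change of variable, let $[0,1]$ be a shortest interval of $F$-mass $p$. Every interval of length $1$ then has mass at most $p$. After the reflection $x\mapsto1-x$ if necessary, $F[100,\infty)\ge0.4$, and so $\sigma\ge1$. The density bound gives $\sigma\le2e^{\gamma t}/p$. Also $|EX|\le1+\sigma/\sqrt p$. Thus $\|X\|\le Ce^{\gamma t}$, and $F[100,e^{2\gamma t}]\ge\frac14$.

We claim that there are points $100\le y_1<\dots<y_J\le e^{2\gamma t}$ and sets $Q_j$ such that, with
\[
\mu_j=F(Q_j),\qquad\lambda_j=\theta\mu_j,\qquad L_j=\lambda_j^{1/10}y_j,
\]
we have $Q_j\subset[y_j,L_j]$ and
\begin{equation}
\lambda_j\ge\lambda_0,\qquad\lambda_jy_j\ge ct,\qquad\sum_j\lambda_j\ge ct,\qquad\frac{y_{j+1}}{y_j}\ge\max(\lambda_j,\lambda_{j+1})^3. \label{blocks}
\end{equation}
If $F[100,t]\ge\frac18$, then some interval $[y,t^{1/20}y]$ with $100\le y\le t$ has mass at least $1/160$, and this single set will do.

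Otherwise the compact set $\Omega=[t,e^{2\gamma t}]$ has mass at least $\frac18$, and we proceed greedily. Choose the largest $\lambda\ge\lambda_0$ for which some $y\in\Omega$ satisfies $\theta F(\Omega\cap[y,\lambda^{1/10}y])\ge\lambda$. By maximality equality holds, and no interval with this ratio of endpoints contains more of the mass of $\Omega$. Select the set $\Omega\cap[y,\lambda^{1/10}y]$, delete $(\lambda^{-3}y,\lambda^3y)$ from $\Omega$, and repeat. Each deletion removes mass at most $60\lambda/\theta$, and successive values of $\lambda$ do not increase. When no choice remains, $\theta F(\Omega)\le\lambda_0(2\gamma t+1)\le\theta/16$, provided $\lambda_0\ge e^{10}$ and $\gamma$ is small. So the selected $\lambda$ sum to at least $\theta/960$. Numbering the sets from left to right gives \eqref{blocks}.

Note that $L_J\le e^{3\gamma t}$. We write $s_j=\lambda_1+\dots+\lambda_{j-1}$.

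\medskip\noindent{\em Step 2: the noise at scale $j$.}
Write $\alpha=-\eta$, with $0<\alpha<1$, and use the same letter for $-H$. Let $\kappa$ be the indicator of $[0,1]\cup Q_{\ge j}$, where $Q_{\ge j}=\bigcup_{i\ge j}Q_i$. Let $F_\alpha$ be the probability law proportional to $\kappa(x)e^{-\alpha x}F(dx)$. Define $\alpha_*$ by
\[
\int_{Q_{\ge j}}e^{-\alpha_*x}\,dF=\frac{\mu_j}2 .
\]
Then $(\log2)/L_j\le\alpha_*\le2/y_j$. For the upper bound we use $\sum_{i>j}\lambda_ie^{-2y_i/y_j}\le1$, which follows from \eqref{blocks}. Let $w_*$ be $\theta$ times the mean of $F_{\alpha_*}$, and take
\begin{gather*}
\pi(dw)=e^{\alpha_*w}\,1_{\{|w-w_*|\le L_j\}}\,dw,\\
\chi_1(u)=\min\{1,(2-12u/p)_+\},\qquad\chi_2=\min\{1,\,10L_J\alpha,\,2(1-\alpha)\}.
\end{gather*}
We write $P_j,E_j$ for the resulting law and expectation. Since $M\ge p/e$ and $U\le p/6$, we have $V\le\frac12$. Hence
\begin{equation}
\rho\ge\tfrac12,\qquad h(x)\equiv\frac{1-\rho(x)}{\rho(x)}\le\kappa(x)e^{-\alpha x}. \label{h}
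\end{equation}

We need to locate $\alpha$. Ignore the factor $\chi_2^2$ for the moment. By \eqref{marg}, the conditional density of $\alpha$ given $W$ is then proportional to
\[
\exp\{-D(\alpha)-(\alpha-\alpha_*)(W-w_*)\},
\]
where $D(\alpha)$ is $\theta$ times the relative entropy of $F_{\alpha_*}$ with respect to $F_\alpha$. This density is log-concave. So the probability that $\alpha$ lies beyond a point $a$, on the side away from $\alpha_*$, is at most the ratio of the densities at $a$ and $\alpha_*$. That ratio is at most
\begin{equation}
\exp\{-D(a)+|a-\alpha_*|L_j\}. \label{tail}
\end{equation}

Let $\omega(\alpha)=F_\alpha(Q_{\ge j})/F_\alpha[0,1]$ and $\omega_*=\omega(\alpha_*)$. Then
\[
\omega\le e/p,\qquad 0.5\mu_j/p\le\omega_*\le0.6\mu_j/p,\qquad-(\log\omega)'\ge y_j-1 .
\]
Relative entropy decreases on passing to the partition into $[0,1]$ and $Q_{\ge j}$, and it dominates squared Hellinger distance. Hence
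\begin{equation}
\frac{D(a)}\theta\ \ge\ \frac{\omega_*}{1+\omega_*}\log\frac{\omega_*}{\omega(a)}-\log\frac{1+\omega_*}{1+\omega(a)}\ \ge\ c\bigl(\sqrt{\omega(a)}-\sqrt{\omega_*}\bigr)^2 . \label{KL}
\end{equation}
We use this in three cases.
\begin{itemize}
\item If $a\in(0,1)$ and $|a-\alpha_*|=1/L_j$, then $|\log(\omega(a)/\omega_*)|\ge\frac12\lambda_j^{-1/10}$. So $D(a)\ge c\lambda_j^{4/5}$.
\item If $a=1/(10L_l)$ with $l\ge j$, then $a<\alpha_*$ and $\omega(a)\ge0.9(\mu_j+\dots+\mu_l)/p$. So $D(a)\ge c(s_{l+1}-s_j)$.
\item If $a=\frac12$, then $\log(\omega_*/\omega(a))\ge y_j/3$. As $\omega_*\le600$, we have $\log(1+\omega_*)\le7\omega_*/(1+\omega_*)$. The first inequality in \eqref{KL} gives $D(a)\ge c\lambda_jy_j$.
\end{itemize}
In these cases $|a-\alpha_*|L_j$ is at most $1$, $2\lambda_j^{1/10}$ and $\lambda_j^{1/10}y_j$ respectively. For large $\lambda_0$ it is therefore at most $D(a)/2$, and \eqref{tail} is at most $1/10$. In particular $\chi_2=1$ with conditional probability at least $\frac12$, so restoring the factor $\chi_2^2$ at most doubles any probability. We conclude that, for an absolute $c_1\in(0,1]$,
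\begin{gather}
P_j(|\alpha-\alpha_*|\le1/L_j)\ge\tfrac12, \label{e1}\\
P_j\bigl(\alpha\le1/(10L_l)\bigr)\le2e^{-c_1(s_{l+1}-s_j)}\qquad(l\ge j), \label{e2}\\
E_j(B_0^2+B_1^2)\le e^{C\gamma t}e^{-c_1(s_{J+1}-s_j)}. \label{e3}
\end{gather}
For \eqref{e3}, note that $E_jB_0^2\le Ce^{-ct}$ by \eqref{beta}, that $|M'/M|\le L_J$, and that $s_{J+1}\le t$. Also $|\chi_2'|\le10L_J$, and $\chi_2'$ is carried by the tails in the second case (with $l=J$) and the third.

\medskip\noindent{\em Step 3: mixing the scales.}
Let $Y$ be the noise at scale $j$ with probability $\nu_j$ proportional to $y_j^5e^{-c_1s_j}$. From here on $E=\sum_j\nu_jE_j$, and $f,q,g$ refer to this mixture. Since $\nu_j\le e^{10\gamma t}e^{-c_1s_j}$, we get from \eqref{blocks} and \eqref{e3} that
\begin{equation}
\beta^2\equiv E(B_0^2+B_1^2)\le e^{C\gamma t-ct}. \label{small}
\end{equation}

Let $\ell_j$ be the affine function minimizing $\int_0^{L_j}(f-\ell)^2dF$, and let $N_j$ be the minimum. On the event in \eqref{e1}, the conditional density of $W$ given $(V,H,Z_1,\dots,Z_n)$ is at least $e^{-2}/(2L_j)$ on an interval of length $2L_j$. Lemma \ref{L2} therefore gives
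\begin{equation}
\sum_j\nu_jN_j\le C\|g\|^2. \label{slack}
\end{equation}
We shall deduce that
\begin{equation}
\sum_j\nu_j\,E_j\!\int h\,(f-\ell_j)^2dF\le C\|g\|^2. \label{excess}
\end{equation}

An affine $\ell$ is bounded by its root mean square at some point of $[0,1]$, and likewise at some point of $Q_j$. These points are at least $y_j/2$ apart, so
\begin{equation}
\ell(x)^2\le C\Bigl(1+\frac x{y_j}\Bigr)^2\frac1{\mu_j}\int_0^{L_j}\ell^2\,dF\qquad(x\ge0). \label{aff}
\end{equation}
For $i>j$, Pythagoras' theorem gives $\int_0^{L_j}(\ell_i-\ell_j)^2dF\le N_i$. Hence by \eqref{aff} and \eqref{blocks},
\[
\int_{Q_i}(f-\ell_j)^2dF\le2N_i+C\Bigl(\frac{L_i}{y_j}\Bigr)^2\frac{\lambda_i}{\lambda_j}N_i\le C\Bigl(\frac{y_i}{y_j}\Bigr)^3N_i .
\]
Next let $l$ be the first index in $\{j,\dots,i-1\}$ with $\alpha>1/(10L_l)$, and put $l=i$ if there is none. By \eqref{e2}, a given value of $l$ has $P_j$-probability at most $2e^{-c_1(s_l-s_j)}$. By \eqref{blocks}, $\alpha y_i\ge s_i-s_l$. Therefore
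\[
E_je^{-\alpha y_i}\le2(i-j+1)e^{-c_1(s_i-s_j)}.
\]
By \eqref{h} and the choice of $\nu_j$, the left side of \eqref{excess} is at most
\[
\sum_i\nu_iN_i\Bigl\{1+C\sum_{j<i}(i-j+1)\Bigl(\frac{y_j}{y_i}\Bigr)^2\Bigr\}.
\]
The inner sum is bounded because $y_i/y_j\ge2^{i-j}$. So \eqref{excess} follows from \eqref{slack}.

\medskip\noindent{\em Step 4: a lower bound for $\|q\|$.}
When scale $j$ is selected, write $\ell(x)=\ell_j(x)=a_0+a_1x$, and put
\[
A=a_0A_0+a_1A_1,\qquad B=a_0B_0+a_1B_1,\qquad \Theta_0=\sum_i\frac{f(Z_i)}{\rho_i},\qquad\Theta=\Theta_0+A .
\]
We use $\|q\|^2\ge2E[q(Y)\Theta]-E\Theta^2$. By Proposition \ref{P1}, averaged over $j$,
\begin{equation}
E[q(Y)\Theta]=E[r(S)\Theta_0]=E[r(S)f(X)(t+B_0)]\ge t\|f\|^2-\beta\|r\|\,\|f\| . \label{cov}
\end{equation}

To compute $E\Theta^2$, use \eqref{scores} to write
\[
\Theta_1\equiv\Theta-B=a_0t+a_1Y+\sum_i\frac{(f-\ell)(Z_i)}{\rho_i},\qquad \Theta^2=\Theta_0^2+(\Theta_0+\Theta_1)A+BA .
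\]
Because $\int f\,dF=0$, the terms of $\Theta_0$ are conditionally independent and centered. Thus
\[
E_j\Theta_0^2=E_j\sum_i\frac{(1+h(Z_i))f(Z_i)^2}{\rho_i}.
\]
The variable $A$ is the score for the derivative $\partial=a_0v\partial_v+a_1\partial_\eta$, and $\partial(1/\rho)=\ell h/\rho$. Integrating by parts in $(v,\eta)$,
\[
E_j[(\Theta_0+\Theta_1)A]=-E_j[\partial\Theta_0+\partial\Theta_1]=-E_j\sum_i\frac{\bigl(h\,\ell\,(2f-\ell)\bigr)(Z_i)}{\rho_i}.
\]
Adding and averaging over $j$,
\begin{equation}
E\Theta^2=E\sum_i\frac{f(Z_i)^2}{\rho_i}+E\sum_i\frac{\bigl(h\,(f-\ell)^2\bigr)(Z_i)}{\rho_i}+E[BA]. \label{sq}
\end{equation}

Recall that $Z_i$ has conditional law $\rho F/(1-U)$. The first term of \eqref{sq} is therefore
\[
\|f\|^2E\sum_i\frac1{\rho_i}=(t+EB_0)\|f\|^2\le t\|f\|^2.
\]
The second is at most $Ct\|g\|^2$, by \eqref{excess}. For the third, \eqref{aff} gives $|a_0|+|a_1|\le C\sqrt t\,\|f\|$, and
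\[
A-B=a_0\theta+a_1W-\sum_i\ell(Z_i)h(Z_i).
\]
Here $|W|\le(\theta+1)L_J$ and $h\le1_{[0,L_J]}$, so $|A-B|\le e^{C\gamma t}\|f\|$. The third term is thus at most $e^{C\gamma t}(\beta+\beta^2)\|f\|^2$. With \eqref{cov} and $\|f\|\le\|r\|$, we obtain
\[
\|q\|^2\ge t\|f\|^2-Ct\|g\|^2-e^{C\gamma t}(\beta+\beta^2)\|r\|^2 .
\]
By \eqref{small}, this is \eqref{weak} once $\gamma$ is small enough.

It remains to bound the variance. The identity \eqref{key} holds for the mixture too. Taking the covariance of each side with $S$ gives
\[
\var S-(t+1)\sigma^2\le\|B_1-XB_0\|\sqrt{\var S}.
\]
So $\sqrt{\var S}\le\sigma\sqrt{t+1}+Ce^{\gamma t}\beta$. As $\sigma\ge1$, it follows for small $\gamma$ that $\var Y\le\sigma^2(t+e^{-ct})$.
\hfill$\square$

\section{Examples.}\label{S6}
We turn to Question 4, using the bound $\Delta(t)\ge\delta(t)^2$ of Lemma \ref{L1}. The lower bounds apply equally to Theorem \ref{T2}, since $\cR(X,S)^2\ge1/(t+1)+\Delta(t)/\sigma^2$ whenever $\var Y\le t\sigma^2$. In Sections \ref{ss1} and \ref{ss2} the constants may depend on $X$. We abbreviate $d(t,Y)$ to $d$.

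\subsection{$X$ is bounded.}\label{ss1}
Suppose that $|X|\le1$. The function $\Phi(z)=Ee^{zX}$ is entire of exponential type and is not an exponential. By Hadamard's factorization theorem it has a zero, of order $k$ say. We show that
\begin{equation}
\Delta(t)\ge e^{-Ct}\sin^2(\pi kt)\qquad(t\ge1). \label{lower}
\end{equation}
We need only consider noises with $d\le\frac12$. If $|S|\ge2t+2$ then $|E[X|S]-S/(t+1)|\ge1$, so this event has probability at most $d^2$. Put $\Psi(z)=E[e^{zY};|Y|\le2t+3]$. Then $\Psi(0)\ge\frac34$ and
\[
t\Phi'\Psi-\Phi\Psi'=E\bigl[(tX-Y)e^{zS};\,|Y|\le2t+3\bigr].
\]
Fix a loop based at $0$ which avoids the zeros of $\Phi$, winds once around the chosen zero, and winds around no other. For $z$ on this loop, replacing the event above by $|S|\le2t+3$ changes the expectation by at most $e^{Ct}d^2$. Conditioning on $S$ bounds the new expectation by $e^{Ct}d$. Hence $|(\Psi\Phi^{-t})'|\le e^{Ct}d$ along the loop. But continuation around the loop changes $\Psi\Phi^{-t}$ by $\Psi(0)(e^{-2\pi ikt}-1)$. This proves \eqref{lower}.

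\subsection{$X$ is a coin toss.}\label{ss2}
Let $P(X=1)=q=1-p\in(0,1)$ and $m=\min(p,q)$. Here the exponent can be found exactly. For large $t$ at distance at least $\frac14$ from the integers,
\begin{equation}
t^{-C}m^t\le\Delta(t)\le m^{t-1}. \label{coin}
\end{equation}
For a fair coin this shows that $1/10$ in Theorem \ref{T1} cannot be replaced by any number greater than $1$.

Let $Y$ take values in a coset of $\Z$, with mass function $g$. Put $w(s)=P(S=s)=qg(s-1)+pg(s)$ and $\zeta(s)=E[X|S=s]-s/(t+1)$. Then $d^2=\sum_s\zeta(s)^2w(s)$, and
\begin{equation}
(t+1)\zeta(s)w(s)=a_s-b_s,\qquad a_s=q(t+1-s)g(s-1),\quad b_s=ps\,g(s). \label{rec}
\end{equation}

For the upper bound we may take $q\le p$. For any non-integer $t$, let $N=\lceil t\rceil$, and let $g(s)$ be proportional to $\binom ts q^sp^{t-s}$ on $\{0,\dots,N\}$. These terms sum to at least $1$, by the sign of the remainder in the binomial series. By \eqref{rec}, $\zeta(s)=0$ for $0\le s\le N$. Also $|\zeta(N+1)|\le1$. So $\delta(t)^2\le qg(N)\le q^t$, and Lemma \ref{L1} applies.

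For the lower bound, the fractional part of $Y$ is a function of $S$ and is independent of $X$. Conditioning on it, we may assume that $Y$ lies in one coset. The map $(X,Y)\mapsto(1-X,t-Y)$ preserves $d$, so we may assume that this coset is at distance at least $\frac18$ from $\Z$. We may also assume $d\le t^{-2}$.

For $s<0$ we have $\zeta(s)\ge1/(8t+8)$, so $P(Y<0)\le P(S<0)/p\le Ct^2d^2$. For $s>t$ we have $P(X=0|S=s)\le1/(t+1)+|\zeta(s)|$, so $pP(Y>t)\le1/(t+1)+d$. Thus $P(0<Y\le t)\ge\frac12$ for large $t$.

Now let $0<s\le t$. If $b_s>a_s$, then $w(s)\le9b_s$, and \eqref{rec} gives $\sqrt{b_s}-\sqrt{a_s}\le3(t+1)d$. So in all cases
\[
\sqrt{g(s)}\le\sqrt{\frac{\beta(s)}{\beta(s-1)}\,g(s-1)}+Ctd,\qquad \beta(s)=\frac{\Gamma(t+1)\,q^sp^{t-s}}{\Gamma(s+1)\Gamma(t-s+1)} .
\]
By Stirling's formula, $t^{-C}m^t\le\beta(s)\le t^C$ for $-\frac78\le s\le t$. Iterating from the point of the coset in $(-1,0)$ gives $g(s)\le t^Cm^{-t}d^2$ for $0<s\le t$. Summing over $s$ proves \eqref{coin}.

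\subsection{$X$ is a vertex of a simplex.}
The problem makes sense in $\R^D$, with squared Euclidean error and with $E|Y-EY|^2$ in place of the variance. The proofs of $\Delta\ge\delta^2$ and of \eqref{ode}, now with a gradient, are unchanged. Let $t\ge1$ and $D=\lceil2t\rceil+2$. Let $X$ be uniform on the standard basis vectors, so that $\varphi(\xi)=D^{-1}\sum_je^{i\xi_j}$.

Raise all coordinates of $\xi$ together from $0$ to $2\pi$, and then lower them to $0$ one at a time. This loop has length at most $4\pi D$. Along it $\varphi$ winds once around the origin, and $|\varphi|^{-t-1}\le(1-2/D)^{-D/2}\le4$. Integrating \eqref{ode} gives $2|\sin\pi t|\le16\pi D(t+1)d$ for every noise. Hence
\[
\Delta(t)\ge c\,t^{-4}\sin^2(\pi t).
\]
So neither theorem holds uniformly in the dimension, although for integer $t$ the error vanishes in every dimension.

\end{document}
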